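# Exact Worst-Case Convergence Rates of Successive Column Correction Algorithms with Secant Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Li's successive column correction algorithm recomputes one of $p$ groups of Jacobian columns per iteration. Its r-order is at least $\tau_p$, the positive root of $t^{p+1}=t^p+1$. Li added a secant correction but could not prove that it improves convergence. We show that it cannot improve the worst-case order.

For $p\ge3$, Lipschitz Jacobians, cyclically ordered groups and full steps, consider all corrections that leave the matrix unchanged when it already satisfies a fixed number of recent secant equations. The best order they can guarantee over all sparsity patterns is exactly $\tau_{p-1}$. If the difference step is comparable to the last step, it is exactly $\tau_p$. Both orders are attained with no correction.

If Schubert's correction is retained between iterations, the local worst-case error over all patterns is $\cos(\pi/(p+1))^{k^2/2+O(k)}$. No periodic order of the groups guarantees a smaller base, but a random order does so almost surely when $p\ge8$.

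## 1. Introduction.

We study iterations of the form

$$x^{k+1}=x^k+s^k,\qquad \bar B_ks^k=-F(x^k),\qquad k=0,1,\dots,\tag{1.1}$$

for a system $F(x)=0$ of $n$ equations in $n$ unknowns. Let $Z$ be the space of matrices with a given sparsity pattern. Our standing assumptions are that, on an open convex set $D$,

$$F'(x)\in Z,\qquad \|F'(x)-F'(y)\|_F\le\alpha\|x-y\|,\tag{1.2}$$

and that $F$ has a zero $x^*\in D$ at which $A=F'(x^*)$ is nonsingular.

*Definition 1.1.* Let $S_i$ be the set of positions allowed to be nonzero in row $i$. A partition $c_1,\dots,c_p$ of the columns is *consistent* if no $S_i$ contains two columns of one group. It is *optimal* if, in addition, no consistent partition has fewer groups.

Three lines of earlier work concern us.

(1). Column corrections. With a consistent partition, one difference of $F$ gives a whole group of columns (Curtis, Powell and Reid [3], Coleman and Moré [2]). Building on Polak [12] and Feng and Li [4], Li [8] recomputed one group per iteration. He proved that the r-order is at least $\tau_p$, where $\tau_m$ denotes the positive root of $t^{m+1}=t^m+1$.

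(2). Secant corrections. The vectors $y^k=F(x^{k+1})-F(x^k)$ cost no extra evaluations. Li's modified algorithm uses them through Schubert's update [13], and it often did better in his experiments. He left open whether it has better theoretical convergence properties [8, Section 7]. One could also impose several secant equations, as Gay and Schnabel [5] do. Byrd, Schnabel and Shultz [1] combined partial difference information with secant updates for minimization.

(3). Explicit rates. For dense systems, Ye, Lin and Zhang [15] obtained error bounds with leading factor $(1-1/n)^{k(k-1)/4}$ by correcting greedy or random columns. Jin, Koppel, Rajawat and Mokhtari [7] obtained a bound of this type for greedy updates interleaved with retained BFGS updates. Like Li's result, these are upper bounds on the error.

In this paper we give matching upper and lower bounds for Li's setting. The main example is a system on which the column-corrected matrix always satisfies the last $M$ secant equations, although it is as inaccurate as the theory allows. On this system a secant correction with memory $M$ never acts. We also find the exact worst-case rate when Schubert's correction is retained.

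Section 2 states the algorithms and the basic estimates. Section 3 gives the bound for general secant corrections. Section 4 shows that the order $\tau_p$ is exact for both of Li's algorithms already on banded quadratic systems. Section 5 treats the retained correction.

We write $\epsilon_k=\|x^k-x^*\|$, with the $l_2$ norm. The vector $[s]_i$ is $s$ with its entries outside $S_i$ set to zero. The relation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants. A sequence has *order exactly* $\tau$ if $\log(1/\epsilon_k)\asymp\tau^k$ for large $k$. Its r-order is then $\tau$.

## 2. The Algorithms and their Basic Properties.

A *schedule* names the group $g(k)$ corrected at iteration $k\ge1$. Unless stated otherwise it is *cyclic*, that is, $g(k)\equiv k\pmod p$. We assume $p\ge2$. As in [8], let

$$d^k=h^k\sum_{j\in c_{g(k)}}e_j,\qquad 0<|h^k|\le\frac2{\sqrt n}\|s^{k-1}\|.\tag{2.1}$$

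We sometimes require in addition that, for a fixed $c\in(0,1]$,

$$|h^k|\ge c\,\|s^{k-1}\|.\tag{2.2}$$

The *column correction* of $B\in Z$ replaces each entry $b_{ij}$ with $j\in c_{g(k)}\cap S_i$ by $e_i^T(F(x^k+d^k)-F(x^k))/h^k$. *Schubert's correction* adds to row $i$ the row vector

$$e_i^T(y^{k-1}-Bs^{k-1})\,[s^{k-1}]_i^T\big/\|[s^{k-1}]_i\|^2,$$

and leaves the row unchanged if $[s^{k-1}]_i=0$.

Each algorithm starts with $\bar B_0=B_0\in Z$ and takes the full steps (1.1). If it reaches $x^*$, it stops, and later errors count as zero.

*Algorithm 2.1* ([8, Algorithm 2.1]). Obtain $B_k$ by column correction of $B_{k-1}$. Set $\bar B_k=B_k$.

*Algorithm 2.2* ([8, Algorithm 5.1]). Obtain $B_k$ by column correction of $B_{k-1}$. Obtain $\bar B_k$ by Schubert's correction of $B_k$.

*Algorithm 2.3* (retained correction). Obtain $B_k$ by column correction of $\bar B_{k-1}$. Obtain $\bar B_k$ by Schubert's correction of $B_k$.

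Give $Z$ the Frobenius inner product. Let $\mathcal Q_k$ set the columns in $c_{g(k)}$ to zero. Let $\mathcal P(s)$ replace each row $i$ by its component orthogonal to $[s]_i$. Both maps are orthogonal projections on $Z$; for $\mathcal P$ this is the least-change property in [10]. Put

$$J_k=\int_0^1F'(x^k+td^k)\,dt,\qquad \bar J_k=\int_0^1F'(x^{k-1}+ts^{k-1})\,dt,\qquad \mathcal P_k=\mathcal P(s^{k-1}).$$

The two corrections map $E=B-A$, respectively, to

$$\mathcal Q_kE+(I-\mathcal Q_k)(J_k-A)\qquad\text{and}\qquad \mathcal P_kE+(I-\mathcal P_k)(\bar J_k-A).\tag{2.3}$$

The following lemma is routine, and the bound $\tau_p$ in it is Li's.

*Lemma 2.4.* Let $\beta=\|A^{-1}\|$. Suppose that $D$ contains the closed ball of radius $5\epsilon_0$ about $x^*$ and that

$$\beta(\|B_0-A\|_F+17\alpha\epsilon_0)\le1/8.\tag{2.4}$$

Then all three algorithms are well defined for every schedule, and

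$$\epsilon_{k+1}\le2\beta\big(\|\bar B_k-A\|_F+\alpha\epsilon_k/2\big)\epsilon_k\le\epsilon_k/4.\tag{2.5}$$

For the cyclic schedule, Algorithms 2.1 and 2.2 have r-order at least $\tau_p$. If $|h^k|\le\|F(x^k)\|$, they have r-order at least $\tau_{p-1}$.

*Proof.* If $\epsilon_k\le\epsilon_{k-1}$, then

$$\|J_k-A\|_F\le3\alpha\epsilon_{k-1},\qquad\|\bar J_k-A\|_F\le\alpha\epsilon_{k-1}.\tag{2.6}$$

Suppose (2.5) holds at all indices below $k$. By (2.3), $\|\bar B_k-A\|_F\le\|B_0-A\|_F+\frac{16}3\alpha\epsilon_0$, so $\|\bar B_k^{-1}\|\le2\beta$. Now (2.5) follows from (2.4) and

$$\bar B_k(x^{k+1}-x^*)=(\bar B_k-A)(x^k-x^*)-\big(F(x^k)-A(x^k-x^*)\big).\tag{2.7}$$

In the cyclic Algorithms 2.1 and 2.2, for $k\ge p$, each column of $B_k$ comes from some $J_m$ with $k-p<m\le k$. Hence $\epsilon_{k+1}=O(\epsilon_k\epsilon_{k-p})$. If $|h^m|\le\|F(x^m)\|$, then $J_m-A=O(\epsilon_m)$, and hence $\epsilon_{k+1}=O(\epsilon_k\epsilon_{k-p+1})$. Finally, a convergent sequence with $\epsilon_{k+1}=O(\epsilon_k\epsilon_{k-m})$ has r-order at least $\tau_m$ [11, Theorem 9.2.9]. ∎

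Two of our examples use the following device for making linear equations sparse.

*Lemma 2.5.* Let unknowns $x_1,\dots,x_m$ be assigned to $p\ge3$ groups. An equation $\sum_j\gamma_jx_j=\gamma_0$ can be replaced by an equivalent linear system in which no equation contains two unknowns of one group. Each new unknown comes with one new equation and is a linear function of the old unknowns.

*Proof.* Use the partial sums

$$\sigma_1=\gamma_1x_1,\qquad\sigma_j'=\sigma_j,\qquad\sigma_{j+1}=\sigma_j'+\gamma_{j+1}x_{j+1}\quad(j<m),\qquad\sigma_m=\gamma_0.$$

Assign groups in the order $\sigma_1,\sigma_1',\sigma_2,\dots$. Each new unknown shares equations with at most two unknowns already assigned, so a group is always available. ∎

## 3. A Bound for All Secant Corrections of Finite Memory.

*Definition 3.1.* An *$M$-secant method* takes the steps (1.1) with $\bar B_0=B_0$. It obtains $B_k$ by cyclic column correction of $B_{k-1}$ or $\bar B_{k-1}$, with $h^k$ satisfying (2.1). It then chooses $\bar B_k$ by any rule such that

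$$\bar B_k=B_k\quad\text{whenever}\quad B_ks^m=y^m\ \text{ for all }\ \max(0,k-M)\le m<k.$$

The rule and the numbers $h^k$ may be adaptive or random, and the rule need not be continuous. The definition covers Algorithms 2.1–2.3. It also covers least-change corrections, in any norm, that impose or fit any of the last $M$ secant equations.

*Theorem 3.2.* Let $p\ge3$ and $M\ge1$. There is a pattern with an optimal partition into $p$ groups for which the following hold.

(a). There are $F$, $x^0$ and $B_0$ for which all $M$-secant methods generate the same sequence, and this sequence has order exactly $\tau_{p-1}$.

(b). For each $c\in(0,1]$, there are $F$, $x^0$ and $B_0$ for which all $M$-secant methods satisfying (2.2) generate the same sequence, and this sequence has order exactly $\tau_p$.

In both cases $F$ satisfies the standing assumptions on $R^n$, and the left side of (2.4) can be made arbitrarily small. If $M\le p$, one may use the full $p\times p$ pattern, and then $p=2$ is also allowed.

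By Lemma 2.4, Algorithm 2.1 guarantees these orders: that of (a) when $|h^k|\le\|F(x^k)\|$, and that of (b) always. So both bounds are sharp.

*Proof.* We prescribe the iterates and build $F$ around them. This is a familiar approach to counterexamples; see [9] for a recent use.

*Step 1. The construction.* In case (a) let $q=p$ and $c=1$. In case (b) let $q=p+1$. For $k\ge1-q$ put $t_k=\exp(-L\tau_{q-1}^k)$, so that

$$t_{k+1}=t_k\,t_{k+1-q}\qquad(k\ge0).\tag{3.1}$$

For large $L$, the numbers $t_k$ and the ratios $t_{k+1}/t_k$ are uniformly small. All constants below are independent of $L$.

Let $N\ge M$ be a multiple of $p$. Index the coordinates of $R^N$ modulo $N$, and put coordinate $j$ in group $j\bmod p$. Define

$$\xi^k=-\sum_{m\ge k}t_me_{m+1},\qquad\text{so that}\qquad\xi^{k+1}-\xi^k=t_ke_{k+1}.$$

Let $b_m=e_m$ for $m\le0$, and let

$$b_m=b_{m-N}-t_{m-q}\,b_{m+1-N}\qquad(m\ge1).\tag{3.2}$$

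Since $\sum t_k\le2t_{1-q}$, induction gives $b_m=e_m+O(t_{1-q})$ uniformly in $m$.

Fix a smooth function $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Let $\Gamma_\ell=\{\ell-p+1,\ell\}$ in case (a), and $\Gamma_\ell=\{\ell\}$ in case (b). A subscript $\Gamma_\ell$ selects these coordinates. For $\ell\ge1$, writing $k=\ell-q$, define

$$\phi_\ell(\xi)=t_k\,(\xi-\xi^{k+1})_\ell\;\chi\!\left(\frac{\|(\xi-\xi^{k+1})_{\Gamma_\ell}\|}{c\,t_k}\right).$$

Finally, for $j=1,\dots,N$, let

$$\psi_j(\xi)=-\sum_{\ell\ge1,\ \ell\equiv j\,(N)}\phi_\ell(\xi)\,b_{\ell+1-N},\qquad f(\xi)=\xi-\xi^1+\sum_{j=1}^N\psi_j(\xi).$$

We have $\phi_\ell=O(t_k^2)$ and $\phi_\ell'=O(t_k)$, so the series converge in $C^1$. The second derivatives of the $\phi_\ell$ are uniformly bounded, and those of $\phi_\ell$ vanish unless $ct_k/8\le\|\xi_{\Gamma_\ell}\|\le ct_k$. Within one residue class of $\ell$ modulo $N$, these regions are disjoint. Thus $\psi_j'$ is Lipschitz with a constant independent of $L$, and $\psi_j'=O(t_{1-q})$.

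*Step 2. The values seen by the method.* For $m\ge0$, call $\xi^m$ an *$m$th test point*. For $m\ge1$, use the same name for the points

$$\xi^m+h\sum_{j\equiv m\,(p)}e_j,\qquad|h|\le Kt_{m-1},$$

where in case (b) we also require $|h|\ge ct_{m-1}$. The constant $K$ is fixed in Step 3. We claim that, for large $L$, at every $m$th test point $\xi$,

$$\phi_\ell(\xi)=\begin{cases}t_k(\xi-\xi^{k+1})_\ell,&m\ge\ell,\\0,&m<\ell,\end{cases}\qquad k=\ell-q.\tag{3.3}$$

If $m\ge\ell$, then $m\ge k+2$. So $\xi-\xi^{k+1}=O(t_{k+1})$, and the cutoff equals $1$.

Let $m<\ell$. Since $\ell-N\le k+1$, coordinate $\ell$ has the same value at $\xi^{k+1},\dots,\xi^{\ell-1}$. For $m\le k$, the number $(\xi^m-\xi^{k+1})_\ell$ is zero or has modulus at least $t_k$. Therefore $\phi_\ell$ vanishes at every point with the same $\ell$th coordinate as $\xi^m$.

This leaves the displaced test points with $m\equiv\ell\pmod p$, for which $m\le\ell-p$. In case (a), $m\le k$, and coordinate $k+1\in\Gamma_\ell$ is not displaced. It differs from that of $\xi^{k+1}$ by at least $t_k$. In case (b), $m\le k+1$, and

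$$|(\xi-\xi^{k+1})_\ell|\ge ct_{m-1}-2t_m\ge ct_k/2.$$

In both cases the cutoff vanishes. This proves (3.3).

Now define

$$\gamma_{j,m}=-\sum_{1\le\ell\le m,\ \ell\equiv j\,(N)}t_{\ell-q}\,b_{\ell+1-N}.$$

Then $\gamma_{j,m}=\gamma_{j,m-1}$ unless $j\equiv m\pmod N$. By (3.2), the matrix $\hat B_m$ with columns $e_j+\gamma_{j,m}$ satisfies $\hat B_me_\ell=b_\ell$ for $m-N<\ell\le m$. It is close to $I$, hence nonsingular.

For an $m$th test point $\xi$, (3.3) gives

$$\psi_j(\xi)-\psi_j(\xi^m)=\gamma_{j,m}(\xi-\xi^m)_j.\tag{3.4}$$

The two expressions in (3.3) agree at $\xi^{\ell-1}$, so we also have

$$\psi_j(\xi^{m+1})-\psi_j(\xi^m)=\gamma_{j,m+1}(\xi^{m+1}-\xi^m)_j.\tag{3.5}$$

In particular, $f(\xi^{m+1})-f(\xi^m)=t_mb_{m+1}$. It follows that

$$f(\xi^m)=-t_mb_{m+1-N}=-\hat B_m(\xi^{m+1}-\xi^m).\tag{3.6}$$

Indeed, $f(\xi^0)=-t_0e_1$. If (3.6) holds for $m$, then (3.2) and (3.1) give

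$$f(\xi^{m+1})=t_m(b_{m+1}-b_{m+1-N})=-t_{m+1}b_{m+2-N}.$$

Letting $m\to\infty$ shows that $f(0)=0$.

*Step 3. The sparse system.* Introduce unknowns $\eta_1,\dots,\eta_N\in R^N$ and the equations

$$\eta_j-\psi_j(\xi)=0\quad(j=1,\dots,N),\qquad\xi-\xi^1+\sum_j\eta_j=0.\tag{3.7}$$

Each scalar equation of the first kind involves one entry of $\eta_j$ and at most the two unknowns $\xi_j$ and $\xi_{j-p+1}$. These two lie in different groups, and we put $\eta_j$ in a third. Apply Lemma 2.5 to the remaining equations.

To make the partition optimal, append an independent, full, nonsingular $p\times p$ linear system with one unknown in each group, started at its solution. This defines $F$. Its root $x^*$ has $\xi=0$. Eliminating the added unknowns from $F'(x^*)$ leaves $f'(0)=I+O(t_{1-q})$, so $\alpha$ and $\beta$ are bounded independently of $L$.

Let $x^m$ have the components $\xi^m$ and $\eta_j^m$, with the corresponding partial sums, where

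$$\eta_j^0=\psi_j(\xi^0),\qquad\eta_j^{m+1}=\psi_j(\xi^m)+\gamma_{j,m}(\xi^{m+1}-\xi^m)_j.$$

By (3.5) and (3.1), $\eta_j^m-\psi_j(\xi^m)=O(t_m)$. Hence $\epsilon_m\asymp t_m$, and $t_m\le\|x^{m+1}-x^m\|\le Kt_m/2$ for some constant $K$. This is the $K$ of Step 2. Every admissible point $x^m+d^m$ then has an $m$th test point as its $\xi$ component.

Let $B_m$ be the Jacobian of the linear system obtained from $F$ by replacing each $\psi_j(\xi)$ by $\gamma_{j,m}\xi_j$. Three facts now hold.

(i). By (3.4), column correction of $B_{m-1}$ at $x^m$ gives $B_m$, for every admissible $h^m$.

(ii). By (3.6), $B_m(x^{m+1}-x^m)=-F(x^m)$. Moreover $B_m$ is nonsingular, since elimination leaves $\hat B_m$.

(iii). By (3.5), $B_ms^i=y^i$ for $\max(0,m-N)\le i<m$. Indeed, step $i$ changes only coordinate $j\equiv i+1$ of $\xi$, and $\gamma_{j,i+1}=\gamma_{j,m}$ in this range.

By induction, every $M$-secant method has $\bar B_m=B_m$ and generates $\{x^m\}$. Since $\epsilon_m\asymp t_m$, the order is exactly $\tau_{q-1}$. Both $\epsilon_0$ and $\|B_0-A\|_F$ tend to zero as $L\to\infty$.

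If $M\le p$, take $N=p$. The groups are then single columns, and (i)–(iii) hold directly for $F=f$, $x^m=\xi^m$ and $B_m=\hat B_m$. ∎

## 4. The Exact Order on Banded Quadratic Systems.

The functions in Section 3 have limited smoothness, and their patterns are chosen for the purpose. For Li's two algorithms under (2.2), neither feature is needed.

The next theorem applies to band patterns with $b\ge1$ diagonals on each side, $p=2b+1$ and $n\ge p+1$. In particular it covers the tridiagonal pattern of the experiments in [8].

*Theorem 4.1.* Let the pattern be irreducible and contain the diagonal. Let a consistent partition have $p\ge2$ groups, and suppose that two rows $a\ne a'$ have $|S_a|=|S_{a'}|=p$. Fix Algorithm 2.1 or 2.2, and fix $c$. Then there is a quadratic $F$ with this pattern, with starting data arbitrarily close to $(x^*,A)$, such that under (2.1) and (2.2)

$$\epsilon_{k+1}\asymp\epsilon_k\epsilon_{k-p},\tag{4.1}$$

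and the order is exactly $\tau_p$.

*Proof.* For $1\le k\le p$, let $r_k=e_a$ if $k$ is odd and $r_k=e_{a'}$ if $k$ is even. When $p$ is odd, change $r_p$ to $e_a+e_{a'}$. Extend the sequence with period $p$. Consecutive terms are linearly independent.

Let $U$ be the zero-one matrix of the off-diagonal pattern. Take $A=(I-\kappa U)\Delta$, where $\kappa>0$ is small and $\Delta$ is a positive diagonal matrix. By irreducibility, $A^{-1}$ has positive entries. Put $w_k=A^{-1}r_k$.

For $i\in\{a,a'\}$, row $i$ of $A$ annihilates exactly one of the nonzero vectors $[A^{-1}e_a]_i$ and $[A^{-1}e_{a'}]_i$. These vectors are therefore independent, and so are $[w_{k-1}]_i$ and $[w_k]_i$.

For Algorithm 2.1 let $z_{k,i}=[w_k]_i$. For Algorithm 2.2 let $z_{k,i}$ be the component of $[w_k]_i$ orthogonal to $[w_{k-1}]_i$. In the latter case, entry $j\in S_i$ of $z_{k,i}$ vanishes exactly when

$$\sum_{m\in S_i}(w_{k-1})_m^2(\rho_j-\rho_m)=0,\qquad\rho_m=(w_k)_m/(w_{k-1})_m.$$

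The ratios $\rho_m$ do not depend on $\Delta$ and are not all equal. So this is a nontrivial linear condition on the numbers $\Delta_{mm}^{-2}$. Choose $\Delta$ to avoid these finitely many conditions.

Define matrices $C_{k+1}$, of period $p$, as follows. For $i\in\{a,a'\}$ and the unique $j\in S_i\cap c_{g(k+1)}$, the $(i,j)$ entry is $(r_{k+1})_i/(z_{k,i})_j$. All other entries are zero. Let

$$F(x)=Ax+(C_1+\dots+C_p)(x_1^2,\dots,x_n^2)^T,\qquad x^*=0.$$

Put $H_k(u,v)=C_{k+1}v$ for Algorithm 2.1, and $H_k(u,v)=(\mathcal P(u)C_{k+1})v$ for Algorithm 2.2. Then $H_k$ is smooth near $(w_{k-1},w_k)$ and equals $r_{k+1}$ there. If $r_{k+1}$ is a coordinate vector, every value of $H_k$ is a multiple of it.

For small $\zeta>0$, set $\epsilon_m=\zeta^{m+p+2}$ for $-p\le m\le0$, and $h^m=\epsilon_{m-1}$ for $-p<m\le0$. Start from

$$x^0=\epsilon_0w_0/\|w_0\|,\qquad B_0=A+\sum_{m=1-p}^0h^mC_m.$$

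Let $\vartheta_m$ be the angle between the lines spanned by $x^m$ and $w_m$. We show by induction that $0<\epsilon_m\le\zeta\epsilon_{m-1}$ and $\vartheta_m\le\zeta^{1/4}$, with $\vartheta_m\le\zeta^{1/2}$ when $r_m$ is a coordinate vector. The constants below are independent of $k$ and $\zeta$.

Assume these statements through index $k$. Then $|h^m|\asymp\epsilon_{m-1}$ for $m\le k$. A column $j$ corrected at iteration $m\ge1$ has error $(2x_j^m+h^m)C_me_j$. The oldest group dominates, so

$$B_k-A=h^{k+1-p}\big(C_{k+1}+O(\zeta)\big).$$

For $k=0$, (2.7) gives $x^1=h^{1-p}(A^{-1}C_1x^0+O(\zeta\epsilon_0))$. Since $C_1w_0$ is a nonzero multiple of $r_1=e_a$, we obtain (4.1) and $\vartheta_1=O(\zeta)$.

For $k\ge1$, we use (2.3), (2.6), (2.7) and $\epsilon_{k-1}\le\zeta\epsilon_{k-p}$ to get

$$x^{k+1}=h^{k+1-p}\big(A^{-1}H_k(s^{k-1},x^k)+O(\zeta\epsilon_k)\big).$$

Since $s^{k-1}=-x^{k-1}+O(\zeta\epsilon_{k-1})$,

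$$H_k(s^{k-1},x^k)=\pm\frac{\epsilon_k}{\|w_k\|}\big(r_{k+1}+O(\vartheta_k+\vartheta_{k-1}+\zeta)\big).$$

This gives (4.1). If $r_{k+1}$ is a coordinate vector, then $H_k$ is exactly parallel to it, and $\vartheta_{k+1}=O(\zeta)$. Otherwise $r_k$ and $r_{k-1}$ are coordinate vectors, and $\vartheta_{k+1}=O(\zeta^{1/2})$. In all cases (4.1) gives $\epsilon_{k+1}=O(\zeta^2\epsilon_k)$. This closes the induction for small $\zeta$.

Finally, let $L_k=\log(1/\epsilon_k)$. Then $L_k\to\infty$, and $|L_{k+1}-L_k-L_{k-p}|\le C$ for a constant $C$. Comparing $L_k-C$ and $L_k+C$ with positive multiples of $\tau_p^k$ gives $L_k\asymp\tau_p^k$. ∎

## 5. The Exact Rate with a Retained Correction.

Algorithm 2.2 discards Schubert's correction after one step. In Algorithm 2.3 the correction persists, so error can pass from old columns into new ones indefinitely. We determine exactly how slowly this error can decay. Let

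$$\theta=\frac\pi{p+1},\qquad\lambda_p=\cos\theta.$$

The adjacency matrix of a path with $p$ vertices has largest eigenvalue $2\lambda_p$. Hence

$$\sum_{i=1}^{r-1}a_ia_{i+1}\le\lambda_p\sum_{i=1}^ra_i^2\qquad(r\le p).\tag{5.1}$$

The same constant occurs in Haagerup and de la Harpe's bound [6] on the numerical radius of a nilpotent contraction.

*Lemma 5.1.* Let $\mathcal Q_1,\dots,\mathcal Q_m$ correspond to any $m$ consecutive iterations of the cyclic schedule. For arbitrary orthogonal projections $\mathcal P_1,\dots,\mathcal P_m$ on $Z$,

$$\|\mathcal P_m\mathcal Q_m\cdots\mathcal P_1\mathcal Q_1\|\le3\lambda_p^m.$$

*Proof.* Let $Y_k=\mathcal P_k\mathcal Q_kY_{k-1}$, and assume $Y_m\ne0$. Put $V_k=Y_k/\|Y_k\|_F$, and let $a_{k,j}$ be the Frobenius norm of the part of $V_k$ in group $j$. Since $\mathcal P_kV_k=V_k$,

$$\frac{\|Y_k\|_F}{\|Y_{k-1}\|_F}=\langle V_k,\mathcal Q_kV_{k-1}\rangle\le\sum_{j\ne g(k)}a_{k-1,j}\,a_{k,j}.$$

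Sum over $k$. For fixed $j$, the omitted products cut $a_{0,j},\dots,a_{m,j}$ into runs of at most $p$ terms. By (5.1), the $m$ ratios have sum at most $\lambda_p\sum_{k,j}a_{k,j}^2=(m+1)\lambda_p$. By the arithmetic-geometric mean inequality, their product is at most $(1+1/m)^m\lambda_p^m$. ∎

*Theorem 5.2.* Apply Algorithm 2.3 under the hypotheses of Lemma 2.4.

(a). For the cyclic schedule, $\epsilon_k\le\lambda_p^{k(k-1)/2}\epsilon_0$.

(b). If each $g(k)$ is drawn uniformly and independently of the past, then almost surely $\limsup_k\epsilon_k^{2/k^2}\le\sqrt{1-1/p}$.

*Proof.* Let $E_k=\bar B_k-A$. By (2.3), (2.5) and (2.6),

$$E_k=\mathcal P_k\mathcal Q_kE_{k-1}+R_k,\qquad\|R_k\|_F\le16\alpha\epsilon_04^{-k}.$$

In case (a), Lemma 5.1 and $\lambda_p\ge1/2$ give $\|E_k\|_F\le3\lambda_p^k(\|E_0\|_F+16\alpha\epsilon_0)$. Then (2.4) and (2.5) give $\epsilon_{k+1}\le\lambda_p^k\epsilon_k$.

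For (b) we adapt the argument of Ye, Lin and Zhang [15]. Let $\rho=\sqrt{1-1/p}$. Given the past, the expectation of $\|\mathcal Q_kE_{k-1}\|_F^2$ is $\rho^2\|E_{k-1}\|_F^2$. Minkowski's inequality then gives $\mathbb E\|E_k\|_F^2=O(\rho^{2k})$. Thus $\sum_kk^{-2}\rho^{-2k}\|E_k\|_F^2$ is finite almost surely. By (2.5), $\epsilon_{k+1}=O(k\rho^k\epsilon_k)$ almost surely, which proves (b). ∎

Lemma 5.1 allows arbitrary projections, whereas those of the algorithm are determined by its own steps. The next lemma shows that a sparse linear system can force almost any periodic choice of them. Let $Q_k$ be the projection on $R^p$ that sets coordinate $g(k)$ to zero.

*Lemma 5.3.* Let $p\ge3$. Let the schedule and the unit vectors $v_k\in R^p$ have a common period $T\ge3$. Put

$$\mu_k=v_{k+1}^TQ_{k+1}v_k,\qquad u_k=Q_{k+1}v_k-\mu_kv_{k+1},\qquad\nu_k=u_k^Tv_k.$$

Suppose that all $\mu_k>0$, that all $\nu_k\ne0$, and that $u_0$ is parallel to none of $u_1,\dots,u_{T-1}$. Let $\mu=(\mu_0\cdots\mu_{T-1})^{1/T}$.

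Then $\mu<1$, and there is a pattern with an optimal partition into $p$ groups, and a nonsingular $A\in Z$, with the following property. For $F(x)=Ax$ and suitable starting data arbitrarily close to $(0,A)$, Algorithm 2.3 gives $\epsilon_k=\mu^{k^2/2+O(k)}$.

*Proof.* Since $0\ne u_k\perp v_{k+1}$, we have $\mu_k<1$. Also, the component of $Q_{k+1}v_k$ orthogonal to $u_k$ is $\mu_kv_{k+1}$.

*Step 1. The matrix.* For $a\in R^p$ with $\prod_{t=0}^{T-1}a^Tu_t=1$, the numbers

$$\rho_k(a)=\prod_{t=1}^k(a^Tu_t)^{-1},\qquad k\ge0,$$

have period $T$. We claim that the vectors $(\rho_0(a),\dots,\rho_{T-1}(a))$ span $R^T$.

Choose $\bar a\perp u_0$ with $\bar a^Tu_t\ne0$ for $0<t<T$. For every large $R$, the intermediate value theorem gives $|\eta|\le1$ such that $a=R\bar a+\eta u_0$ satisfies the product condition. For $0\le k<T$, the quantity $R^k\rho_k(a)$ then has a nonzero limit as $R\to\infty$. So no nontrivial linear relation among the $\rho_k(a)$ holds for all $R$, which proves the claim.

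Choose $a_1,\dots,a_T$ so that the matrix $(\rho_k(a_b))$ is nonsingular. Take $T$ blocks of unknowns $x^{(b)}\in R^p$, and put the $j$th unknown of each block in group $j$. The first $T$ rows of $A$, called the *main rows*, are the forms $a_b^Tx^{(b)}$, with $S_b$ the whole block $b$.

Let $z_k\in R^{pT}$ have blocks $\rho_k(a_b)u_k$. The main rows map $z_{k+1}$ to $(\rho_k(a_b))_b$. Hence $W=\operatorname{span}\{z_k\}$ has dimension $T$, and the main rows are injective on $W$.

Add $pT-T$ linear equations with solution space $W$, and apply Lemma 2.5 to them. The resulting square matrix $A$ is nonsingular. The partition is consistent, and it is optimal because $|S_b|=p$. Extend each $z_k$ by its partial sums.

Let $G_k\in Z$ have $v_k^T$ in block $b$ of main row $b$, for each $b$, and zeros elsewhere. Then

$$\mathcal P(z_k)\mathcal Q_{k+1}G_k=\mu_kG_{k+1},\qquad G_kz_k=\nu_kAz_{k+1}.\tag{5.2}$$

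*Step 2. Rescaling.* For $F(x)=Ax$ and $E_k=\bar B_k-A$, we have $F(x^{k+1})=-E_ks^k$. Algorithm 2.3 is therefore the recursion

$$E_{k+1}=\mathcal P(s^k)\mathcal Q_{k+1}E_k,\qquad(A+E_{k+1})s^{k+1}=E_ks^k.$$

Any solution of it with all $A+E_k$ nonsingular is a run of the algorithm from $x^0=-A^{-1}(A+E_0)s^0$.

Write $E_k=\delta_k\hat G_k$ and $s^k=\omega_k\hat z_k$, where $\delta_0,\omega_0>0$, $\delta_{k+1}=\mu_k\delta_k$ and $\omega_{k+1}=\nu_k\delta_k\omega_k$. The recursion becomes

$$\hat G_{k+1}=\mu_k^{-1}\mathcal P(\hat z_k)\mathcal Q_{k+1}\hat G_k,\qquad\hat z_{k+1}=\nu_k^{-1}(A+\delta_{k+1}\hat G_{k+1})^{-1}\hat G_k\hat z_k.\tag{5.3}$$

We restrict $\hat G_k$ to matrices that vanish outside the main rows. By (5.2), $(G_k,z_k)$ is a periodic solution of (5.3) for $\delta_0=0$. The recursion is smooth near this solution because no block of $z_k$ is zero.

*Step 3. A nearby solution for $\delta_0>0$.* We use Perron's method for stable manifolds. Let $X_m=(\hat G_{mT}-G_0,\hat z_{mT}-z_0)$. Composing (5.3) over one period gives

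$$X_{m+1}=\Lambda X_m+\Psi(X_m,\delta_0\mu^{mT}).$$

Here $\Lambda$ is linear, $\Psi$ is smooth, $\Psi(0,0)=0$ and $\partial_X\Psi(0,0)=0$.

Choose $\gamma\in(\mu^T,1)$ different from the modulus of every eigenvalue of $\Lambda$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\gamma$. On sequences with norm $\sup_m\gamma^{-m}\|X_m\|$, define

$$(\mathcal RY)_m=\sum_{l<m}\Lambda^{m-1-l}\Pi_-Y_l-\sum_{l\ge m}\Lambda^{m-1-l}\Pi_+Y_l,$$

with negative powers taken on the range of $\Pi_+$. This operator is bounded, and $(\mathcal RY)_{m+1}-\Lambda(\mathcal RY)_m=Y_m$.

Consider the map $X\mapsto\mathcal R\big((\Psi(X_m,\delta_0\mu^{mT}))_m\big)$. Its value at zero has norm at most $C\delta_0$ for some constant $C$. On the ball of radius $2C\delta_0$ its Lipschitz constant is $O(\delta_0)$. So it has a fixed point in that ball for all small $\delta_0$.

We obtain a solution of (5.3) that stays within $O(\delta_0)$ of $(G_k,z_k)$. Since $Ax^k=-\bar B_ks^k$, we have $\epsilon_k\asymp|\omega_k|$. Finally,

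$$\log|\omega_k|=\sum_{j<k}\log\delta_j+O(k)=\tfrac12k^2\log\mu+O(k).$$

Both $\delta_0$ and $\omega_0$ may be arbitrarily small. ∎

*Theorem 5.4.* Let $p\ge3$.

(a). For the cyclic schedule, there is a nonsingular linear system, with an optimal partition into $p$ groups and starting data arbitrarily close to $(x^*,A)$, on which Algorithm 2.3 gives

$$\epsilon_k=\lambda_p^{\,k^2/2+O(k)}.$$

(b). For every periodic schedule and every $\lambda\in(0,\lambda_p)$, there is such a system with $\epsilon_k=\mu^{k^2/2+O(k)}$ for some $\mu\in(\lambda,1)$.

*Proof.* Let $\kappa=\sqrt{2/(p+1)}$. We use the identities

$$\kappa^2\sum_{a=1}^p\sin^2a\theta=1,\qquad\kappa^2\sum_{a=1}^{p-1}\sin a\theta\,\sin(a+1)\theta=\lambda_p.$$

Extend the schedule periodically to all integers, and let $T\ge3$ be a period. For each integer $t$ choose a group $j(t)$ not among $g(t+1),\dots,g(t+p-1)$, with $j(t+T)=j(t)$. Define unit vectors by

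$$(v_k)_j=\kappa\Big(\sum_{1\le a\le p,\ j(k+1-a)=j}\sin^2a\theta\Big)^{1/2}.$$

For $1\le a<p$, the group $j(k+1-a)$ differs from $g(k+1)$. It receives the term $\sin^2a\theta$ in $v_k$ and the term $\sin^2(a+1)\theta$ in $v_{k+1}$. The Cauchy–Schwarz inequality, applied in each coordinate, therefore gives

$$\mu_k=v_{k+1}^TQ_{k+1}v_k\ge\lambda_p.\tag{5.4}$$

(a). Take $T=p$. Here $j(t)=g(t)$. For fixed $k$, label coordinate $g(k+2-a)$ by $a=1,\dots,p$. Then

$$v_{k+1}=\kappa(\sin a\theta)_a,\qquad Q_{k+1}v_k=\kappa(\sin(a-1)\theta)_a,$$

and so $\mu_k=\lambda_p$ and $u_k=-\kappa\sin\theta\,(\cos a\theta)_a$. The entry of $v_k$ removed by $Q_{k+1}$ is $\kappa\sin\theta$. Hence

$$\nu_k=\kappa^2\sin^2\theta\left(\frac{p-1}2-\cos\theta\right)>0.$$

The entries of $u_k$ of largest modulus are those in groups $g(k+1)$ and $g(k+2)$. For $p\ge3$, these unordered pairs are distinct for $k=0,\dots,p-1$. So no two of $u_0,\dots,u_{p-1}$ are parallel, and Lemma 5.3 applies.

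(b). We perturb the vectors. For $l\not\equiv k+1\pmod T$, regard $u_k^Tv_l$ as an analytic function of $(v_0,\dots,v_{T-1})$ on the product of unit spheres, which is connected. This function is not identically zero: it equals $1$ when $v_l=v_k=Q_{k+1}v_k$ and $v_{k+1}\perp v_k$.

An arbitrarily small perturbation therefore makes all these functions nonzero. By (5.4), we may keep every $\mu_k>\lambda$. Then all $\nu_k\ne0$. For $0<k<T$ we have $u_0^Tv_{k+1}\ne0=u_k^Tv_{k+1}$, so $u_0$ is not parallel to $u_k$. Lemma 5.3 again applies. ∎

Theorems 5.2 and 5.4 show that the cyclic schedule is optimal among periodic schedules in the worst case, with exact base $\lambda_p$. A random schedule is better for $p\ge8$, since then $\sin^2\theta<\pi^2/(p+1)^2<1/p$. The gap grows with $p$:

$$\log\frac1{\lambda_p}\sim\frac{\pi^2}{2p^2},\qquad\log\frac1{\sqrt{1-1/p}}\sim\frac1{2p}.$$

## 6. Concluding Remarks.

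As far as r-order is concerned, the question left open in [8] has a negative answer. For $p=3$, the bound $\tau_3\approx1.380$ is attained by both of Li's algorithms on tridiagonal quadratic systems. Shorter difference steps raise the guarantee to $\tau_2\approx1.466$, and no $M$-secant method guarantees more over all patterns with three groups. With a retained Schubert correction, the worst-case error over those patterns is $2^{-k^2/4+O(k)}$.

These are local worst-case results, so they do not conflict with the gains Li observed with line searches and distant starting points. Theorem 3.2 does not cover noncyclic schedules, or methods that alter a matrix which already satisfies the recent secant equations. The patterns in Theorem 5.4 are specially constructed, and we do not know whether band patterns attain $\lambda_p$.

## References

[1]. Byrd, R.H., R.B. Schnabel and G.A. Shultz, Parallel quasi-Newton methods for unconstrained optimization, Math. Programming, 42 (1988), pp. 273-306.

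[2]. Coleman, T.F., and J.J. Moré, Estimation of sparse Jacobian matrices and graph coloring problems, SIAM J. Numer. Anal., 20 (1983), pp. 187-209.

[3]. Curtis, A.R., M.J.D. Powell and J.K. Reid, On the estimation of sparse Jacobian matrices, J. Inst. Math. Appl., 13 (1974), pp. 117-119.

[4]. Feng, G., and G. Li, Column-update quasi-Newton method, Comp. Math. of Universities, 5 (1983), pp. 139-147.

[5]. Gay, D.M., and R.B. Schnabel, Solving systems of nonlinear equations by Broyden's method with projected updates, in Nonlinear Programming 3, Academic Press (1978), pp. 245-281.

[6]. Haagerup, U., and P. de la Harpe, The numerical radius of a nilpotent operator on a Hilbert space, Proc. Amer. Math. Soc., 115 (1992), pp. 371-379.

[7]. Jin, Q., A. Koppel, K. Rajawat and A. Mokhtari, Sharpened quasi-Newton methods: faster superlinear rate and larger local convergence neighborhood, arXiv:2202.10538 (2022).

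[8]. Li, G., Successive column correction algorithms for solving sparse nonlinear systems of equations, Technical Report 86-12, Mathematical Sciences Dept., Rice Univ. (1986).

[9]. Liu, B., C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596 (2026).

[10]. Marwil, E., Convergence results for Schubert's method for solving sparse nonlinear equations, SIAM J. Numer. Anal., 16 (1979), pp. 588-604.

[11]. Ortega, J.M., and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York (1970).

[12]. Polak, E., A modified secant method for unconstrained minimization, Memorandum ERL-M373, University of California, Berkeley (1973).

[13]. Schubert, L.K., Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian, Math. Comp., 24 (1970), pp. 27-30.

[14]. Sun, R., and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Math. Programming, 185 (2021), pp. 487-520. (An earlier separation of cyclic and random orders, analogous to that of Section 5.)

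[15]. Ye, H., D. Lin and Z. Zhang, Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations, arXiv:2110.08572 (2021).
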